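# What Completely Uncoupled Dynamics Can Guarantee with Finite Memory and an Unbounded Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated play in which all players have the same $m$ actions, observe only their own actions and payoffs, and use the same finite automaton. The automaton is chosen without a bound on the number of players. A *guarantee* is a closed condition on the long-run joint distribution of a player's action and his current vector of expected payoffs, pooled over the players. We determine which guarantees can be met almost surely, to any accuracy, in almost every game.

We prove the following.

1. For every automaton there is a positive-measure set of games in which, with positive probability, actions are nearly independent of payoff vectors in nearly all periods. In this worst-case sense, no automaton approximates Nash equilibrium better than uniformly random play.

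2. A guarantee can be met if and only if it contains a closed convex set that satisfies Blackwell's approachability condition. Among the guarantees that imply no regret, the strongest that can be met is the correlated equilibrium condition.

3. If each payoff depends on at most $d$ other players, an automaton depending only on $m,d,\varepsilon$ almost surely plays an $\varepsilon$-Nash equilibrium in $1-\varepsilon$ of the time. No genericity is needed.

## 1 Introduction

A player in a completely uncoupled dynamic sees what he played and what he earned. He is not told who else is playing, or how many they are. Two kinds of positive results are known for such players.

The first kind concerns correlated equilibrium. Calibrated learning (Foster and Vohra [10]) and regret matching (Hart and Mas-Colell [13]) lead to it, and regret matching has a completely uncoupled version [14]. A player can meet his part of the correlated equilibrium condition against an adversary, so the number of opponents is irrelevant.

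The second kind concerns Nash equilibrium. It includes the regret testing of Foster and Young [11] and of Germano and Lugosi [12], and Young's trial and error learning [19]. These results rely on the other players following the rule too, and for a fixed accuracy their parameters depend on the game or on its size.

Babichenko [3] asked what finite automata can do in this model. He proved that they cannot lead to pure Nash equilibrium in almost every game. He also constructed automata that lead to an $\varepsilon$-Nash equilibrium outside a set of games of small measure, given a bound on the number of players.

The known negative results do not say what happens without such a bound. Those of Hart and Mas-Colell [15, 16] and of Hartline, Wang and Zhang [17] restrict the form of the dynamic. Babichenko and Rubinstein [4] show that approximate Nash equilibrium requires time exponential in the number of players, but an automaton has unlimited time. An automaton uses only finitely many mixed actions, but Arieli and Babichenko [2] show that a fixed finite set of mixed actions always contains a profile at which most players approximately best reply.

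This leaves three questions.

1. How close to Nash equilibrium can one automaton bring a population of unknown size?

2. Does the fact that everyone uses the same automaton give any guarantee beyond those available against an adversary?

3. If some bound is necessary, must it be a bound on the number of players?

We answer them for players with a common action set, and for guarantees that must hold almost surely in almost every game.

1. In the worst case, no closer than uniformly random play (Corollary 2). If games may have chance moves, the failure occurs with probability close to one (Theorem 3).

2. No, for guarantees on the joint distribution of actions and expected payoff vectors (Theorem 5). This singles out correlated equilibrium (Corollary 6).

3. No. To play an $\varepsilon$-Nash equilibrium most of the time, it suffices to bound the number of players who affect any one payoff (Theorem 4).

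The main work is Theorem 1, in which copies of an arbitrary automaton, placed in a fixed game, act as an adversary for further copies.

Several ingredients of the proofs come from earlier work. Identical automata stay synchronized with positive probability; this is the basis of the impossibility proof in [3], and is related to Angluin's argument for anonymous networks [1]. Players who serve as an environment for other players appear in [2] and, for one particular algorithm, in Dagan, Eisen, Erez and Koren [8]. We also use hat guessing [7], the rounding method of Beck and Fiala [5], and the inability of a finite-state machine to predict a locally random sequence (compare [9]). Approachability with bounded memory was studied by Lehrer and Solan [18].

Section 2 gives the model. Section 3 treats Nash equilibrium, and Section 4 treats general guarantees and correlated equilibrium. The theorems are proved in Section 5.

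## 2 The Model

### 2.1 The Game

Fix an action set $A$ with $|A|=m\ge2$. A game has $n\ge2$ players and payoff functions $u^i:A^n\to[0,1]$, extended multilinearly to mixed actions. The *gain* of player $i$ at a mixed profile $x$ is $\max_b u^i(b,x^{-i})-u^i(x)$. The profile is an $\varepsilon$-Nash equilibrium if no gain exceeds $\varepsilon$.

For a finite set $W\subset[0,1]^A$, a *$W$-game* is a game in which $(u^i(b,a^{-i}))_{b\in A}\in W$ for every $i$ and every pure $a^{-i}$. In a *disjoint union* of games, each player is paid according to his own component.

### 2.2 The Dynamic Setup

The game is played at times $t=0,1,2,\dots$. A *completely uncoupled strategy* maps a player's past actions and payoffs to a mixed action.

A *finite memory rule* consists of a finite set of states $Q$, an initial state, a mixed action for each state, and transition probabilities $\kappa(q'\mid q,a,v)$. Here $a$ is the player's action, $v$ is his payoff, and $\kappa$ is Borel in $v$. Deterministic transitions are a special case.

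In [3] a player's strategy is determined by his action set. Accordingly, all our players use the same strategy or rule, and they randomize independently. Under a finite memory rule their joint state is a finite Markov chain.

### 2.3 Records

Let $x^i_t$ be the mixed action of player $i$ at time $t$, and let $a^i_t$ be his realized action. His *incentive* is the vector
$$g^i_t=(u^i(b,x^{-i}_t))_{b\in A}.$$

Give $\Omega=A\times[0,1]^A$ the metric $\mathbf 1[a\ne a']+\|g-g'\|_\infty$. On $\Delta(\Omega)$ let $\operatorname{dist}$ be the Kantorovich distance, the largest difference between the integrals of a 1-Lipschitz function. It is jointly convex, it is at most the $\ell_1$ distance, and it makes $\Delta(\Omega)$ compact.

The *cross-section* at time $t$, the *record* of player $i$, and the *pooled record* are
$$\sigma_t=\frac1n\sum_i\delta_{(a^i_t,g^i_t)},\qquad \rho^i_T=\frac1T\sum_{t<T}\delta_{(a^i_t,g^i_t)},\qquad \rho_T=\frac1T\sum_{t<T}\sigma_t .$$
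Under a finite memory rule, time averages converge almost surely to stationary expectations in the recurrent class that the play enters. We write $\rho^i$ and $\rho$ for the limit records.

For $\nu\in\Delta([0,1]^A)$ put
$$\Pi_\nu=\{x\otimes\nu: x\in\Delta(A)\}.$$
This compact convex set consists of the distributions under which the incentive has law $\nu$ and the action is independent of it.

### 2.4 Genericity

The $n$-player games form the cube $[0,1]^{nm^n}$, which carries Lebesgue measure. A property holds in *almost every game* if, for each $n$, it fails only on a null set.

## 3 Nash Equilibrium

### 3.1 Generic Games

**Theorem 1.** *For every finite memory rule, every $\nu\in\Delta([0,1]^A)$ and every $\varepsilon>0$, there are $n$ and a positive-measure set of $n$-player games in each of which, with positive probability,*
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\operatorname{dist}(\sigma_t,\Pi_\nu)<\varepsilon. \tag{1}$$

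The uniform profile is a $(1-1/m)$-Nash equilibrium of every game. The next corollary shows that this constant cannot be improved, even on average over the players and even during a small fixed share of the time.

**Corollary 2.** *For every finite memory rule and every $\varepsilon>0$ there is a positive-measure set of games in each of which the following has positive probability: outside a set of periods of frequency at most $\varepsilon$, the average gain of the players is at least $1-1/m-\varepsilon$.*

**Proof.** Let $\nu$ be uniform on the $m$ unit vectors, and let $\ell(a,g)=\max_b g(b)-g(a)$. The function $\ell$ is 2-Lipschitz, and its integral under every element of $\Pi_\nu$ is $1-1/m$. The average gain at time $t$ is the conditional expectation of $\int\ell\,d\sigma_t$ given the joint state.

Apply Theorem 1 with $\varepsilon^2/2$, and take a recurrent class in which (1) holds. By Jensen's inequality, the stationary mean distance of the average gain from $1-1/m$ is at most $\varepsilon^2$. Now apply Markov's inequality. ∎

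Some rules store a fixed number of past payoffs exactly. On games with finitely many payoff values they are finite memory rules. By Proposition 8 below, they too fail as in Corollary 2, in some game with payoffs 0 and 1.

### 3.2 Games with Chance Moves

Theorem 1 does not estimate $n$, the measure of the set of games, or the probability of (1). That probability is one if the joint chain has a single recurrent class, as when each player returns to his initial state with a small probability in every period. For an arbitrary rule, it can be brought close to one by allowing chance moves.

In a *game with chance moves* the payoffs are $u^i(a,\omega)\in[0,1]$. The variable $\omega$ is unobserved, and is drawn afresh in each period from a fixed distribution on a finite set. Incentives are computed from the payoffs averaged over $\omega$.

**Theorem 3.** *For every finite memory rule, every $\nu$ and every $\varepsilon>0$ there is a game with chance moves in which $E\operatorname{dist}(\sigma_t,\Pi_\nu)\le\varepsilon^2$ for every $t$. In particular, (1) holds with probability at least $1-\varepsilon$.*

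### 3.3 Games with Bounded Dependence

In the games above, some payoffs depend on very many players. For games without chance moves this is unavoidable.

**Theorem 4.** *For every $m$, $d$ and $\varepsilon>0$ there is a finite memory rule with the following property. Take any game without chance moves, of any size, in which each payoff depends on the actions of at most $d$ other players. Then almost surely there is an $\varepsilon$-Nash equilibrium $x$ such that $x_t=x$ with frequency at least $1-\varepsilon$.*

## 4 Correlated Equilibrium

A *guarantee* is a nonempty closed set $G\subset\Delta(\Omega)$. It is *attainable* if for every $\varepsilon>0$ some finite memory rule gives $\operatorname{dist}(\rho,G)\le\varepsilon$ almost surely in almost every game.

A *Blackwell set* is a closed convex subset of $\Delta(\Omega)$ that meets $\Pi_\nu$ for every $\nu$. This is Blackwell's condition [6] for approachability by a player who chooses $a$ against an adversary who chooses $g$.

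**Theorem 5.** *For a guarantee $G$ the following are equivalent.*

*(i) $G$ is attainable.*

*(ii) $G$ contains a Blackwell set.*

*(iii) For every $\varepsilon>0$ there is a finite memory rule under which, in every game, $\rho$ and every $\rho^i$ are almost surely within $\varepsilon$ of $G$.*

*(iv) For every $\varepsilon>0$ there are a time $T$ and a completely uncoupled strategy, with unrestricted memory, such that $E\operatorname{dist}(\rho_T,G)\le\varepsilon$ in every game.*

Thus bounded memory with unlimited time gives the same guarantees as bounded time with unlimited memory. Both give exactly what one player can secure alone.

Consider the two guarantees
$$NR=\Big\{\rho:\int (g(c)-g(a))\,d\rho\le0\ \text{ for all } c\Big\},$$
$$CE=\Big\{\rho:\int_{\{a=b\}} (g(c)-g(b))\,d\rho\le0\ \text{ for all } b,c\Big\}.$$
The first says that there is no regret for any constant action. For the second, note that $g^i_t(c)$ is the conditional expectation of $u^i(c,a^{-i}_t)$ given the joint state and $a^i_t$. Hence all the $\rho^i$ lie in $CE$ exactly when the long-run distribution of action profiles is a correlated equilibrium.

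**Corollary 6.** *A guarantee $G\subset NR$ is attainable if and only if $G\supset CE$.*

**Proof.** The set $CE$ is closed and convex. It contains $\delta_b\otimes\nu$ whenever $b$ is a largest coordinate of the mean of $\nu$. So it is a Blackwell set.

Conversely, let $C\subset NR$ be a Blackwell set. Every element of $CE$ is a convex combination of measures $\delta_b\otimes\nu_b$, where $b$ is a largest coordinate of the mean of $\nu_b$. Mix $\nu_b$ with a small mass at the $b$-th unit vector, and call the result $\nu'$. Now $b$ is the unique largest coordinate of the mean, so the only point of $NR\cap\Pi_{\nu'}$ is $\delta_b\otimes\nu'$. This point must lie in $C$. Since $C$ is closed and convex, $C\supset CE$. ∎

## 5 Proofs

**Proof of Theorem 1.** Approximate $\nu$ by a distribution on a finite set $W$ whose vectors have only regular coordinates, in the sense of Lemma 7. Proposition 8 gives a $W$-game in which (1) has positive probability. Lemma 7 extends this to a set of games of positive measure. ∎

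**Lemma 7.** *For each finite memory rule there is a full-measure set of "regular" numbers in $[0,1]$ with the following property. Let a game have only regular payoffs, and fix a recurrent class that is entered with positive probability. Then there are positive-measure sets of games in which it is still such a class, and in which the payoffs and the stationary distribution of the class are as close as we wish to the original ones.*

**Proof.** Map a payoff $v$ to the triple consisting of $v$, the array $\kappa(\cdot\mid\cdot,\cdot,v)$, and the pattern of zeros of this array. Give the patterns the discrete metric. Call $v$ regular if its triple lies in the support of the image of Lebesgue measure. The target space is separable, so almost every $v$ is regular.

Each payoff entry of the game can therefore be moved within a set of positive measure while its triple changes arbitrarily little. The joint chain keeps its transition graph, and its transition probabilities change little. The stationary distribution of a fixed irreducible class is continuous in these probabilities. ∎

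**Proposition 8.** *For every finite memory rule, every finite $W$, every $\nu\in\Delta(W)$ and every $\varepsilon>0$, there is a $W$-game in which (1) has positive probability.*

The proof distinguishes three kinds of periods.

- When nobody randomizes, a hat guessing game separates actions from incentives.
- When players randomize but their average behavior has stopped responding, we choose the payoffs afterwards.
- When average behavior still responds, it serves as a clock. The payoffs change whenever this clock moves, so every response comes too late.

We need some definitions and four lemmas. The rule, $W$ and $\nu$ are fixed, and until the proposition is proved all games are $W$-games.

*Long-run versions.* If $P$ is a finite stochastic matrix, then $P^{r!}$ converges to an idempotent matrix as $r\to\infty$. So, from any initial law, the process of states and actions shifted by $r!$ converges in finite-dimensional distributions. We call the limit the *long-run version*. It is indexed by $\mathbb Z$, it has the same transitions, and its law is periodic in time. A state is recurrent exactly when its return probability at time $r!$ has a positive limit. For a periodic sequence $f(t)$, let $\langle f(t)\rangle$ be its average over a period.

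*Sources.* Start all players in the initial state of the rule. The set of joint states that have positive probability at time $t$ is eventually periodic in $t$. It is therefore the same set at all times $r!$ and $r!+r'!$ with $r,r'$ large. Call its elements *admissible*.

A *source* is a game started at time 0 from an admissible state. It is *recurrent* if this state is recurrent. Disjoint unions of sources are sources, and disjoint unions of recurrent sources are recurrent.

In the long-run version of a source, the state at time 0 is admissible and recurrent. By idempotence, starting from its law gives the same long-run version. So the long-run version of any source is a finite mixture of long-run versions of recurrent sources.

For a source $V$, let $R(V)\subset\mathbb Z$ be the periodic set of times at which the action profile of its long-run version is not almost surely constant.

**Lemma 9.** *For every $\varepsilon>0$ there is a recurrent source $V$ with the following property. Given finitely many sources, there is a periodic set of density at most $\varepsilon$ such that, at all times outside this set and outside $R(V)$, all mixed actions in their long-run versions are almost surely pure.*

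**Proof.** Choose $V$ so that the density of $R(V)$ is within $\varepsilon$ of its supremum over recurrent sources. Decompose the given long-run versions into those of recurrent sources $V_1,\dots,V_l$. The disjoint union of $V,V_1,\dots,V_l$ has the set $R(V)\cup\bigcup_jR(V_j)$, so this set exceeds $R(V)$ by density at most $\varepsilon$. Outside it the action profile of each $V_j$ is almost surely constant, and so the mixed actions are pure. ∎

*Statistics.* Divide the players of a source into an *environment* and a *block*, in such a way that payoffs in the environment do not depend on actions in the block. Let $y_t$ be the conditional law of the block's action profile at time $t$, given the environment's actions before $t$. It is also the conditional law given the environment's whole path. We call the process $y$ a *statistic*.

We may attach any number of copies of the block to one environment and start them in the same state. The result is a source, since all copies can follow the same history with positive probability. Given the environment's path, the copies are independent and identically distributed.

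With two copies, $E[y_t\cdot y_s]$ is the probability that the first copy's profile at $t$ equals the second copy's profile at $s$. Hence
$$\lambda_y(t,s)=\lim_{r\to\infty}\big(E\|y_{r!+t}-y_{r!+s}\|_2^2\big)^{1/2}$$
exists. It is a pseudometric on $\mathbb Z$, invariant under some shift.

For a finite family $\mathcal Y$ of statistics, write $t\sim s$ if $\lambda_y(t,s)=0$ for all $y\in\mathcal Y$. This equivalence relation is invariant under some shift $p\ge1$, and we call its classes *$\mathcal Y$-classes*. If a class contains two times whose difference is a nonzero multiple of $p$, it is invariant under the shift by that difference. Otherwise it has at most $p$ elements. Thus every infinite class is invariant under some shift, and the finite classes have bounded size and bounded diameter.

Let $F(\mathcal Y)$ be the union of the finite classes, and let $I(\mathcal Y)$ be the set of their first elements. Both sets are periodic, and both grow with $\mathcal Y$.

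**Lemma 10.** *For every $\varepsilon>0$ there is a finite family $\mathcal Y$ such that the following holds for every finite $\mathcal Y'\supset\mathcal Y$. Outside a periodic set of density at most $2\varepsilon$, every time either has an infinite $\mathcal Y'$-class, or has a finite $\mathcal Y$-class that is also a $\mathcal Y'$-class.*

**Proof.** Choose a nonempty $\mathcal Y_1$ so that the density of $F(\mathcal Y_1)$ is within $\varepsilon$ of its supremum. Let $D_1\ge1$ bound the sizes of its finite classes. Choose $\mathcal Y\supset\mathcal Y_1$ so that the density of $I(\mathcal Y)$ is within $\varepsilon/D_1$ of its supremum.

Given $\mathcal Y'$, discard $F(\mathcal Y')\setminus F(\mathcal Y_1)$, which has density at most $\varepsilon$. Discard also the $\mathcal Y$-classes inside $F(\mathcal Y_1)$ that $\mathcal Y'$ splits. Each of them has at most $D_1$ elements and contains a point of $I(\mathcal Y')\setminus I(\mathcal Y)$, so their union has density at most $\varepsilon$. The remaining times are as required. ∎

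The next lemma makes the classes readable from the current actions. For a function $z$ of the action profile, let $z_t$ be its value at time $t$. Let $z'_t$ be its value on a second, independent draw from the mixed actions of time $t$.

**Lemma 11.** *Let $\mathcal Y$ be a nonempty finite family, let $L\in\mathbb N$ and let $\eta>0$. There are a source $U$ and a function $z$ from its action profiles to a finite set $Z$ such that, in the long-run version,*
$$\langle\Pr(z_t\ne z'_t)\rangle\le\eta\qquad\text{and}\qquad\langle\beta(t)\rangle\le\eta .$$
*Here $\beta(t)$ is the probability that the equivalence "$z_s=z_{s'}\iff s\sim s'$" fails for some $s,s'\in[t,t+L)$.*

**Proof.** Up to shifts, there are finitely many pairs $s\not\sim s'$ with $|s-s'|<L$. So there is $\delta\in(0,1)$ such that, for every such pair, some $y\in\mathcal Y$ satisfies
$$\liminf_r\Pr(\|y_{r!+s}-y_{r!+s'}\|_\infty\ge3\delta)\ge\delta .$$

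Let $U$ be the disjoint union of $K$ copies of the source of each $y\in\mathcal Y$, each with $N$ copies of its block. Let the vector $Y_t$ list the statistics of all components. Let $\hat Y_t$ list the corresponding empirical distributions of the $N$ block profiles. Conditional independence gives
$$E\|\hat Y_t-Y_t\|_1\le\gamma\quad\text{for all }t,$$
where $\gamma\to0$ as $N\to\infty$ with $K$ fixed. The same bound holds for the second draw.

Let $z$ be the cell containing $\hat Y$ in a grid of cubes of side $\delta$, translated uniformly at random. Two points at $\ell_1$ distance $h$ lie in different cells with probability at most $h/\delta$. So, in the long-run version, the event $z_t\ne z'_t$ has probability at most $2\gamma/\delta$. The same holds for the event $z_s\ne z_{s'}$ when $s\sim s'$.

Suppose that $s\not\sim s'$ and $|s-s'|<L$. The cells differ whenever some coordinate of $Y$ differs by at least $3\delta$ and both estimation errors are below $\delta$. Hence $\Pr(z_s=z_{s'})\le(1-\delta)^K+2\gamma/\delta$.

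Choose $K$, and then $N$, so that $(L^2+1)\big((1-\delta)^K+2\gamma/\delta\big)\le\eta$. The sum of the two averages in the statement then has expectation at most $\eta$ over the translation. Fix a translation for which the sum is at most $\eta$. ∎

For $a\in A$ and $w\in W$ put
$$e(a,w)=\delta_a\otimes(\delta_w-\nu)\in\mathbb R^{A\times W}.$$
Then $\|e(a,w)\|_1\le2$, and $e(a,w)$ has mean zero when $w$ has law $\nu$. A distribution $\pi$ on $A\times W$ with first marginal $x$ satisfies $\pi-x\otimes\nu=\int e\,d\pi$. Therefore
$$\operatorname{dist}(\pi,\Pi_\nu)\le\Big\|\int e\,d\pi\Big\|_1. \tag{2}$$

**Lemma 12.** *For every $k$ there are functions $h^1,\dots,h^k:A^{k-1}\to W$ such that, for every $a\in A^k$,*
$$\Big\|\sum_ie(a^i,h^i(a^{-i}))\Big\|_1\le2m^2|W| .$$

**Proof.** Call a pair $(i,a^{-i})$ a line; it contains $m$ profiles. Give every line a distribution $\theta(i,a^{-i})\in\Delta(W)$, initially $\nu$, and put
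$$S(a)=\sum_i\delta_{a^i}\otimes(\theta(i,a^{-i})-\nu).$$
A line is open if its distribution is not a point mass. A profile is crowded if it lies on more than $m^2|W|$ open lines.

Suppose that $f\ge1$ lines are open. Then fewer than $f/(m|W|)$ profiles are crowded, so keeping $S$ fixed at all of them imposes fewer than $f$ linear equations. The open lines have at least $f$ degrees of freedom within their current supports. We can therefore move, keeping these equations, until one more probability becomes zero. Repeat until all distributions are point masses, and let them define the functions $h^i$.

We have $S(a)=0$ up to the first moment at which $a$ is not crowded. After that, at most $m^2|W|$ lines through $a$ change, each by at most 2 in $\ell_1$. ∎

**Proof of Proposition 8.** We obtain the bound $18\varepsilon$ in (1), which suffices because $\varepsilon$ is arbitrary.

*Step 1: the parts of the game.* Make the following choices, in this order.

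- Take $k\ge2m^2|W|/\varepsilon$, and the functions $h^i$ of Lemma 12.
- Take $V$ from Lemma 9, and denote its starting state by $v$.
- Take $\mathcal Y$ from Lemma 10. Let $D\ge1$ bound the sizes and diameters of its finite classes.
- Take $L>D$ with $D|Q|^k/\sqrt L\le\varepsilon$, and put $\eta=\varepsilon/D$.
- Take $U$, $z$ and $Z$ from Lemma 11.

Let $\mathcal H$ be the set of functions $H:Z\to W$. An *instruction* is an element of $\mathcal H\cup\{*\}$.

Let $B$ consist of the players of $U$ and a *team* of $k$ new players. The players of $U$ keep their payoffs. Under the instruction $H$, each team member's payoff, as a function of his own action, is the vector $H(z)$. Under $*$, it is $h^i(a^{-i})$ for member $i$, where $a^{-i}$ lists his teammates' actions.

*Step 2: who gives the instructions.* A *selector* $\Sigma$ consists of copies of $V$, indexed by a nonempty finite set $J$, and a map $f$ from their tuples of action profiles $\alpha=(\alpha_j)_{j\in J}$ to instructions. We require $f(\alpha)=*$ when all the $\alpha_j$ are equal. The copies together with $B$ form a $W$-game $\Gamma(\Sigma)$.

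Let $\mathcal R(\Sigma)$ be the set of states $q$ of $B$ for which $(v,\dots,v,q)$ is admissible in $\Gamma(\Sigma)$.

Say that $\Sigma'=(J',f')$ *extends* $\Sigma$ if there is a map $\psi:J'\to J$ with $f'(\alpha\circ\psi)=f(\alpha)$ for all $\alpha$. In this case
$$\mathcal R(\Sigma)\subset\mathcal R(\Sigma').$$
Indeed, take a history of $\Gamma(\Sigma)$ that has positive probability, and let each copy $j\in J'$ follow the copy $\psi(j)$. Then $B$ receives the same instructions, so the new history has positive probability too.

Since $B$ has finitely many states, we can choose $\Sigma_0=(J_0,f_0)$ with $|\mathcal R(\Sigma_0)|$ maximal. All its extensions have the same set $\mathcal R$. We use two kinds of extension.

For $H\in\mathcal H$, the selector $\Sigma_H$ has index set $J_0\times[K]$, viewed as $K$ groups. If the groups all play the same tuple, its map $f_H$ applies $f_0$ to that tuple. Otherwise it gives $H$. Choose $K$ so large that, in the long-run version and at every $t\in R(V)$, the groups coincide with probability at most $\varepsilon$. This is possible because the groups are independent and their law is periodic.

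The selector $\Sigma^*$ has index set $J_0\times[K]^{\mathcal H}$. Put $\psi_H(j,c)=(j,c_H)$. Define $f^*(\alpha\circ\psi_H)=f_H(\alpha)$, and let $f^*=*$ on all other tuples. This is consistent: each $\psi_H$ is onto, and if $\alpha\circ\psi_H=\alpha'\circ\psi_{H'}$ with $H\ne H'$, then $\alpha=\alpha'$ and all groups coincide, so both values are given by $f_0$. Thus $\Sigma^*$ extends every $\Sigma_H$.

*Step 3: a random source.* The starting states of $U$ and of the copies of $V$ are jointly admissible. Complete them by a state of the team to an admissible state of $\Gamma(\Sigma^*)$. This gives a source $S^*$. Let $y^*$ be its statistic with block $B$.

In the long-run version of $S^*$, let $\mu$ be the law of the state of $B$ at time 0, given that all copies of $V$ are then in state $v$. This event has positive probability because $v$ is recurrent. The law $\mu$ is supported on $\mathcal R(\Sigma^*)$, which equals $\mathcal R(\Sigma_H)$ for every $H$.

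So for each $H$ and each $q$ in the support of $\mu$, the game $\Gamma(\Sigma_H)$ started at $(v,\dots,v,q)$ is a source $S_{H,q}$. Let $y^{H,q}$ be its statistic whose block is the team.

Let $\mathcal Y'$ consist of $\mathcal Y$, $y^*$ and all the $y^{H,q}$. Call a time *exceptional* if it is excluded by Lemma 10 for $\mathcal Y'$, or lies in the small set that Lemma 9 gives for the sources $S_{H,q}$. The exceptional times have density at most $3\varepsilon$.

Now draw the values $H(z)$, $z\in Z$, independently from $\nu$. Independently draw $q$ from $\mu$, and take the long-run version of $S_{H,q}$. The $U$-marginal of $\mu$ is the time-0 law of the long-run version of $U$, because $U$ is independent of the copies of $V$. Hence, in this random source, $U$ and the copies of $V$ follow their own long-run versions, and their paths are independent of $H$.

*Step 4: the team's actions are nearly independent of its incentives.* Let $\bar\sigma_t$ be the expected cross-section of the team in the random source. We show that
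$$\langle\operatorname{dist}(\bar\sigma_t,\Pi_\nu)\rangle\le14\varepsilon. \tag{3}$$
Exceptional times contribute at most $6\varepsilon$. Let $t$ be any other time.

*Case 1: $t\notin R(V)$.* All copies of $V$ play the same profile, so the instruction is $*$. All mixed actions are pure, so $g^i_t=h^i(a^{-i}_t)$. By Lemma 12 and (2), the distance is at most $\varepsilon$.

For the other two cases define, for every time $s$,
$$\bar e_s=\frac1k\sum_{i\in\text{team}}e(a^i_s,H(z_s)).$$
The incentive $g^i_t$ is the mean of the payoff vector over a second draw of the actions. That vector is $H(z_t)$, unless the groups coincide in the second draw or $z'_t\ne z_t$. So for $t\in R(V)$, (2) gives
$$\operatorname{dist}(\bar\sigma_t,\Pi_\nu)\le\varepsilon+\Pr(z_t\ne z'_t)+\|E\bar e_t\|_1. \tag{4}$$

*Case 2: $t\in R(V)$, and its $\mathcal Y'$-class is infinite.* We show that $E\bar e_t=0$. The class is invariant under some shift. It therefore contains a time $t_-<0$, and it contains $t_+=t+j!\ge0$ for every large $j$. Fix such a $j$. In the source $S^*$,
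$$E\|y^*_{r!+t_+}-y^*_{r!+t_-}\|_2\to0\quad\text{as }r\to\infty. \tag{5}$$

Here $y^*_s$ is a fixed function of the instructions before time $s$: it is the law of the profile of $B$ after it receives them. For a given $H$, change the law of the path of the copies of $V$ in two ways.

- Condition on all copies being in state $v$ at time $r!$.
- For the next $t_+$ periods, let them follow, through $\psi_H$, independent copies of $V$ indexed as in $\Sigma_H$.

The probability of the condition is bounded below for large $r$. The new continuations are finitely many, and each has a positive probability, not depending on $r$, under the old transitions. So the new law has a density with respect to the old one that is bounded uniformly in large $r$. Hence (5) holds under the new law as well.

Under the new law, the mean of $y^*_{r!+t_-}$ does not depend on $H$, since $t_-<0$. The mean of $y^*_{r!+t_+}$ converges to the law of the profile of $B$ at time $t_+$ in $S_{H,q}$, with $q$ drawn from $\mu$. By (5), this law does not depend on $H$.

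Let $j\to\infty$. In the random source, the action profile of $B$ at time $t$ is therefore independent of $H$. This profile determines both $z_t$ and the team's actions, so $E\bar e_t=0$.

*Case 3: $t\in R(V)$, and its $\mathcal Y$-class is finite and is also a $\mathcal Y'$-class.* Let $t^*$ be the first time in the class. Then $\lambda_{y^{H,q}}(t,t^*)=0$ for all $H,q$, and $z_{t^*}$ is a function of the path of the environment of $y^{H,q}$. So the team's profiles at $t$ and at $t^*$ have the same joint law with $(H,z_{t^*})$. Both times lie in $[t-D,t-D+L)$, and hence
$$\|E\bar e_t-E\bar e_{t^*}\|_1\le2\Pr(z_t\ne z_{t^*})\le2\beta(t-D). \tag{6}$$

It remains to bound $E\bar e_s$ at first times. Put $I=I(\mathcal Y)$, and choose deterministic sign vectors $c_s$ with $c_s\cdot E\bar e_s=\|E\bar e_s\|_1$. For any window $[\tau,\tau+L)$ let
$$X=\sum_{s\in I\cap[\tau,\tau+L)}c_s\cdot\bar e_s .$$
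Generate the team's randomizations from time $\tau$ on by fresh independent variables. For $\zeta\in Q^k$, let $X_\zeta$ be the value that $X$ would take if the team were in state $\zeta$ at time $\tau$. Then $|X|\le\sum_\zeta|X_\zeta|$.

Condition on the fresh variables and on the paths of $U$ and of the copies of $V$. The values of $H$ are still independent with law $\nu$. Suppose that the equivalence in Lemma 11 holds throughout the window. For $s\in I$, the value $z_s$ then differs from all earlier values in the window.

When the team starts from $\zeta$, its actions at $s$ depend on $H$ only through $H(z_{s'})$ for $\tau\le s'<s$. The same is true of the earlier terms of $X_\zeta$. So the terms of $X_\zeta$ are martingale differences bounded by 2, and the conditional mean of $|X_\zeta|$ is at most $2\sqrt L$. Consequently
$$\sum_{s\in I\cap[\tau,\tau+L)}\|E\bar e_s\|_1=EX\le2|Q|^k\sqrt L+2L\beta(\tau).$$
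Averaging over $\tau$ gives
$$\langle\mathbf 1_I(s)\,\|E\bar e_s\|_1\rangle\le2|Q|^k/\sqrt L+2\eta .$$

Each first time serves at most $D$ times $t$. By (6), the times of Case 3 contribute to $\langle\|E\bar e_t\|_1\rangle$ at most
$$2\eta+D\big(2|Q|^k/\sqrt L+2\eta\big)\le6\varepsilon .$$
Combining the three cases with (4), the left side of (3) is at most $6\varepsilon+\varepsilon+\eta+6\varepsilon\le14\varepsilon$.

*Step 5: from the team to the population.* In each $S_{H,q}$ attach the same number of copies of the team, so many that the teams make up at least $1-\varepsilon$ of the players. In the random source, the expected cross-section of all players is then within $2\varepsilon$ of $\bar\sigma_t$.

Take a disjoint union of $M$ of these sources, in which the proportions of the pairs $(H,q)$ are within $\ell_1$ distance $\varepsilon$ of their probabilities. Its expected cross-section, in the long-run version, is within $3\varepsilon$ of $\bar\sigma_t$.

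The components are independent. Apply Chebyshev's inequality to a finite net of 1-Lipschitz functions. For large $M$ and every $t$, the cross-section is then at expected distance at most $\varepsilon$ from its mean. By (3),
$$\langle E\operatorname{dist}(\sigma_t,\Pi_\nu)\rangle\le18\varepsilon .$$

The left side is the expectation of the limit in (1) when play begins at the starting state of this source. From that state, the limit is thus at most $18\varepsilon$ with positive probability. The state is admissible, so the actual play reaches it with positive probability. ∎

**Proof of Theorem 3.** By approximation, assume that $\nu$ is supported on a finite set $W\subset(0,1)^A$. A player is *offered* $w$ if his action $a$ earns 1 with probability $w(a)$ and 0 otherwise, by an independent lottery. Let $\Phi_t(w_0,\dots,w_{t-1})\in\Delta(A)$ be the law of his action at time $t$ after these offers. Fix $\delta>0$.

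We first show that there is $L$ such that, for every $t$, changing offers other than the first $L$ and the last $L$ changes $\Phi_t$ by at most $\delta$ in the sup norm. The transition matrices on $Q$ induced by the offers all have the same graph. Couple two runs so that they agree during the first $L$ periods. With probability tending to one as $L$ grows, they are then in a closed class of the graph. From then on they are in the same cyclic subclass at every time. During the last $L$ periods they can be made to meet, with a fixed positive probability in each stretch of a fixed length, and then to stay together. This proves the claim.

Take $K$ groups of $N$ players. In each period, chance makes one uniformly drawn offer to each group, independently. Define $z_t$ from the groups' action frequencies as in Lemma 11, using a randomly translated grid of side $\delta$, and let $\gamma$ be as there. Add an observer who is offered $H(z_t)$, where the values of $H$ are drawn independently from $\nu$.

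Fix $t$. Let $s\le t$ be the first time such that $\|\Phi_s-\Phi_t\|_\infty\le5\delta$ on all sequences of offers. If $s'<s$, some sequence makes $\Phi_{s'}$ and $\Phi_t$ differ by more than $5\delta$. Every sequence that agrees with it in certain $3L$ or fewer places makes them differ by more than $3\delta$. As in Lemma 11,
$$\Pr(z_{s'}=z_t)\le(1-|W|^{-3L})^K+2\gamma/\delta .$$
Choose $K$ and $N$, independently of $t$, so that this is at most $\delta/(2L)$ and $\Pr(z_t\ne z'_t)\le\delta$.

Given $H$ and the path of $z$, the law of the observer's action at time $t$ is within $6\delta$ of a function of the values $H(z_{s'})$ at $2L$ or fewer fixed times $s'<s$. With probability at least $1-\delta$, the cell $z_t$ differs from all these cells. In that case $H(z_t)$ has law $\nu$ and is independent of those values. The observer's incentive is at expected distance at most $\delta$ from $H(z_t)$. So the law of his action and incentive is within $(6m+3)\delta$ of $\Pi_\nu$, for every $t$.

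The translation and $H$ define only finitely many games. Replicate the observer and take a large disjoint union of these games, as in Step 5 above. For small $\delta$ this proves the first assertion. The second follows by bounded convergence and Markov's inequality. ∎

**Proof of Theorem 4.** The rule combines enumeration by random labels, as in [3], with a spreading alarm similar to the moods in [19].

Players round their payoffs down to multiples of $\varepsilon/4$, and we work in the rounded game. Let $N(i)$ be the set of other players on whom the rounded payoff of $i$ depends, so that $|N(i)|\le d$. Call a player *satisfied* at a profile if his gain in the rounded game is at most $\varepsilon/2$. His true gain is then at most $\varepsilon$.

Fix a finite $\varepsilon/(4d+2)$-net of $\Delta(A)$ in $\ell_1$. Whatever fixed mixed actions the others play, any set of players has a profile in the net at which all its members are satisfied. To see this, round a Nash equilibrium of the induced game. Each gain changes by at most $2d+1$ times the mesh.

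Each player stores a *proposal* in the net, an *alarm* bit, and a number $c\in\{0,\dots,d\}$ that starts at 0. Time is divided into cycles of fixed length, each with four stages.

*Stage 1.* Each player draws a label uniformly from $\{0,\dots,d\}$. The players go through all maps $f$ from labels to $A$, and each plays the value of $f$ at his own label. A player records his rounded payoffs as a table $\Theta(f)$. A label other than his own is *visible* if $\Theta$ depends on it. He replaces $c$ by the maximum of $c$ and the number of visible labels. The cycle is *clear* for him if that number equals the new $c$.

*Stage 2.* The proposal and the alarm are coded as a bit string of fixed length. There is one period for each label $l$, bit position, map $f$ and action $b$. In it, a player plays $b$ if his label is $l$ and his bit in that position is 1. Otherwise he follows $f$. For a visible label and a position, a player reads 1 if one of the corresponding rounded payoffs differs from $\Theta(f)$, and reads 0 otherwise.

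*Stage 3.* In a clear cycle, a player uses $\Theta$ and the strings he has read to test whether his proposal satisfies him; invalid strings are decoded arbitrarily. He is *triggered* if the cycle is clear and he either fails the test or reads an alarm. If he is triggered or his own alarm is on, he draws a new proposal and a new alarm bit uniformly. Otherwise he keeps both.

*Stage 4.* He plays his proposal for at least $1-\varepsilon$ of the length of the cycle.

This is a finite memory rule that depends only on $m$, $d$ and $\varepsilon$.

Player $i$ sees at most $|N(i)|$ visible labels, with equality exactly when the labels in $N(i)\cup\{i\}$ are distinct. This has positive probability in each cycle. So almost surely, from some time on, $c=|N(i)|$ for every $i$. From then on, a player in a clear cycle knows his rounded payoff function and reads the strings of $N(i)$ correctly. The proposals and alarms then form a finite Markov chain.

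Call a set of players *settled* if their alarms are off and they are satisfied at the profile of proposals. A state in which everyone is settled is absorbing. It suffices to show that such a state can be reached from every state.

Draw an arc from $j$ to $i$ when $j\in N(i)$, and order the strongly connected components so that arcs between them go forward. Suppose that all components before $S$ are settled; they remain so. If $S$ is not settled, some member has his alarm on, or is unsatisfied and can turn it on in the next cycle.

In each later cycle, with positive probability, all alarms in $S$ stay on, and one more member has a clear cycle, reads an alarm and turns on his own. By strong connectivity this can continue until all alarms in $S$ are on. Then, with positive probability, all members turn them off and draw proposals that satisfy them all. Induction over the components completes the proof. ∎

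**Proof of Theorem 5.** Clearly (iii) implies (i).

*(ii) implies (iii) and (iv).* Let $C\subset G$ be a Blackwell set. Take a finite grid of mesh at most $\varepsilon$ in $[0,1]$, and let $W$ be the set of vectors with coordinates in it. The set $C_W=C\cap\Delta(A\times W)$ is closed and convex, and it meets $\Pi_\nu$ for every $\nu\in\Delta(W)$.

Under this condition, Blackwell's theorem [6] gives a way of choosing $x_j\in\Delta(A)$ as a function of $w_1,\dots,w_{j-1}$ such that
$$\operatorname{dist}\Big(\frac1K\sum_{j\le K}x_j\otimes\delta_{w_j},\,C_W\Big)\to0\quad\text{as }K\to\infty,$$
uniformly over all sequences in $W$. Fix $K$ for which this distance is always at most $\varepsilon$.

The rule works in cycles of $K$ intervals of length $T_0$, and forgets everything at the end of a cycle. In interval $j$ the player plays $x_j$ with probability $1-\varepsilon$, and uniformly otherwise. He rounds his payoffs to the grid. At the end of the interval he averages them for each action and rounds again, using 0 for an unplayed action. The result is $w_j$. His state is the rounded history of the current cycle, so this is both a finite memory rule and a completely uncoupled strategy.

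Within an interval all mixed actions are constant. So the player's incentive $g$ is constant, and his observations are independent and identically distributed given the past. Take $T_0$ large, depending only on $m$ and $\varepsilon$. Then $E\|w_j-g\|_\infty\le3\varepsilon$, and his action frequencies are at expected $\ell_1$ distance at most $3\varepsilon$ from $x_j$. With $T=KT_0$ we get, in every game,
$$E\operatorname{dist}(\rho^i_T,C)\le7\varepsilon .$$
The cycles are independent and identically distributed, so $\rho^i=E\rho^i_T$ almost surely. Since $\operatorname{dist}(\cdot,C)$ is convex, (iii) and (iv) follow.

*Each of (i) and (iv) implies (ii).* It suffices to find, for every $\varepsilon$, a Blackwell set $C_\varepsilon$ all of whose points are within $\varepsilon$ of $G$. A Hausdorff limit of such sets, along a sequence $\varepsilon\to0$, is a Blackwell set contained in $G$. By compactness, it is enough to check that $C_\varepsilon$ meets $\Pi_\nu$ for a dense set of $\nu$.

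Assume (i), and take the rule for $\varepsilon$. Let $C_\varepsilon$ be the closure of the set of values that $\rho$ takes with positive probability in games with regular payoffs. By Lemma 7, a value farther than $\varepsilon$ from $G$ would give a positive-measure set of games that violate (i). So $C_\varepsilon$ is within $\varepsilon$ of $G$.

In a disjoint union, the components enter their recurrent classes independently, and the pooled record is the weighted average of theirs. So $C_\varepsilon$ is convex. By Proposition 8 and the convexity of $\Pi_\nu$, it meets $\Pi_\nu$ for every finitely supported $\nu$ with regular coordinates. These $\nu$ are dense.

Assume (iv), and take the strategy and the time $T$ for $\varepsilon$. Let $C_\varepsilon$ be the closure of the set of values of $E\rho_T$ over all games. Disjoint unions show that it is convex. In a union of many copies of one game, $\rho_T$ concentrates at $E\rho_T$, so $C_\varepsilon$ is within $\varepsilon$ of $G$.

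Finally, restart the strategy every $T$ periods. On $W$-games, for a fixed finite $W$, this agrees with a finite memory rule, and its limit record is $E\rho_T$ almost surely. By Proposition 8, $C_\varepsilon$ meets $\Pi_\nu$ for every finitely supported $\nu$. ∎
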